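\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SQ}{\sqrt{\mathrm{LASSO}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Oracle Efficiency of Lasso-Based IV Estimators]{A Short Proof of Oracle
Efficiency for Lasso-Based Instrumental Variables Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Belloni, Chernozhukov and Hansen (2010) concerns a Gaussian
instrumental variables model with $p$ instruments, of which about $s$ matter.
It says that a first stage fitted by LASSO, $\SQ$, or least squares after
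either one gives an oracle-efficient estimator when $s^2\log^2p=o(n)$. This
note gives a short, self-contained proof for all four methods. The proof rests
on one deterministic lemma, obtained by pairing the first-order conditions with
three vectors. For the two penalized methods it dispenses with the sparse
eigenvalue condition. For the two refitted methods that condition must be read
as requiring sublinear growth of the upper eigenvalue: a counterexample shows
that the theorem is false without this requirement.
\end{abstract}

\maketitle

\section{Introduction}

When many instruments are available, the precision of an instrumental variables
(IV) estimator depends on how they are combined. With homoscedastic errors the
best combination is the conditional mean of the endogenous regressor; see
\cite{Amemiya,Newey}. Belloni, Chernozhukov and Hansen \cite{BCH} proposed to
estimate this mean by $\ell_1$-penalized regression, and \cite{BCCH} extended
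the approach to non-Gaussian errors. The efficiency proof in \cite{BCH} takes
its main ingredients, namely rates and sparsity bounds for four first-stage
estimators, from three other papers \cite{BC,BCW1,BCW2}. We give a proof that
needs no such input.

The model is
\begin{equation}\label{model}
y_{1i}=d_i'\alpha_0+\epsilon_i,\qquad y_{2i}=D_i+v_i,\qquad
d_i=(y_{2i},w_i')',\qquad i=1,\dots,n.
\end{equation}
The instruments $x_i$ are fixed and include the controls $w_i$, whose number is
bounded. The optimal instrument $D_i=D(x_i)$ is unknown. The pairs
$(\epsilon_i,v_i)$ are i.i.d.\ centered Gaussian, with variances
$\sigma_\epsilon^2,\sigma_v^2$ and arbitrary correlation. All parameters may
change with $n$. Appendix \ref{app:notation} lists our notation.

Let $F$ be a fixed $n\times p$ matrix of technical instruments, where
$p\to\infty$ and $p$ may far exceed $n$. Its columns satisfy $\|F_j\|_n=1$ in
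the empirical norm. The vector $D=(D_i)$ is approximately sparse:
\begin{equation}\label{sparse}
D=F\beta_0+a,\qquad \|\beta_0\|_0=s,\qquad
\|a\|_n\leq c_s\lesssim\sigma_v\sqrt{s/n}.
\end{equation}
Write $A_i=(D_i,w_i')'$ and $Q_n=\En[A_iA_i']$. As in \cite{BCH}, we assume
throughout that $\sigma_v$, $\sigma_\epsilon$ and the eigenvalues of $Q_n$ stay
in a fixed compact subset of $(0,\infty)$. In particular $\|D\|_n\lesssim1$
and $s\geq1$.

A first-stage fit $\hat D$ defines $\hat A_i=(\hat D_i,w_i')'$ and the
estimates\footnote{The theorem statements in \cite{BCH} print $\hat A_i$ for
$d_i$ in $\hat\sigma_\epsilon^2$. This is a misprint: that formula estimates
the variance of $\epsilon_i+\alpha_1v_i$, where $\alpha_1$ is the coefficient
of $y_{2i}$, and the proof in \cite{BCH} uses $d_i$.}
\[
\hat\alpha=\En[\hat A_id_i']^{-1}\En[\hat A_iy_{1i}],\qquad
\hat Q_n=\En[\hat A_i\hat A_i'],\qquad
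\hat\sigma_\epsilon^2=\En[(y_{1i}-d_i'\hat\alpha)^2].
\]
We call $\hat\alpha$ \emph{oracle-efficient} if
\begin{equation}\label{goal}
(\sigma_\epsilon^2Q_n^{-1})^{-1/2}\sqrt n(\hat\alpha-\alpha_0)=Z_n+o_P(1),
\qquad Z_n\sim N(0,I),
\end{equation}
and the same holds with $\hat Q_n,\hat\sigma_\epsilon^2$ in place of
$Q_n,\sigma_\epsilon^2$. The main result of \cite{BCH} consists of a generic
criterion for oracle efficiency (their Theorem 1) and its verification for
LASSO, Post-LASSO, $\SQ$ and Post-$\SQ$ when $s^2\log^2p=o(n)$ (their Theorem
3). We prove both. Their results on a different, split-sample estimator are not
treated here.

Our proof pairs the first-order conditions of the penalized fit with three
vectors. The estimation error gives the rates, a vector of signs gives the
number of selected instruments, and the refitting correction gives a bound on
itself. The closest treatments that we know are those of Belloni and
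Chernozhukov \cite{BC}, Sun and Zhang \cite{SZ} and van de Geer \cite{vdG}.
Compared with these, the argument saves work in three places.
\begin{itemize}
\item[(i)] We never show that the estimation error lies in a cone. A form of
the restricted eigenvalue inequality valid for all vectors gives the prediction
and $\ell_1$ rates together. The separate case that approximation error creates
in \cite{BC,vdG} does not arise.
\item[(ii)] Refitting needs no probabilistic argument. The bounds in
\cite{BC,SZ} on the noise over all sparse supports are not used, nor is the
sublinearity lemma of \cite{BC}.
\item[(iii)] $\SQ$ needs no theory of its own. Boundedness of $Q_n$ forces
$\|\beta_0\|_1\lesssim\sqrt s$, and one chain of inequalities then reduces
$\SQ$ to LASSO. This replaces both \cite{BCW1,BCW2} and the differentiation of
a profile loss along the LASSO path in \cite{SZ}.
\end{itemize}

The individual tools have precedents. The rate argument descends from
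\cite{BRT}, and eigenvalue inequalities with an $\ell_1$ remainder are familiar
from \cite{RWY}. Our bound on the selected set has the form of
\cite[Theorem 3]{SZ}; see also \cite{ZH}. Lederer \cite[Theorem 2.1]{Lederer}
expresses the refitting correction through the first-order conditions. That
$\SQ$ does not overfit when its penalty at $\beta_0$ is small, so that LASSO
arguments can be reused, is the idea of \cite[Section 1.4]{vdG} and
\cite[Section 4]{vdGS}. What this note adds is the shortened argument, together
with a counterexample (Proposition \ref{prop}) to the literal reading of one
hypothesis of \cite{BCH}. The counterexample plays no part in the proof.

\section{The IV Estimator with a Generic First Stage}

The second stage needs two things from the first: the error $\hat D-D$ must be
small, and it must be nearly orthogonal to $\epsilon$. The following criterion,
which is Theorem 1 of \cite{BCH}, secures both. We write
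$\|u\|_*=\max_j|\ip{F_j}{u}|$, where $\ip{\cdot}{\cdot}$ is the empirical inner
product.

\begin{theorem}[Generic First Stage]\label{generic}
In the model of Section 1, let $\hat D=Fb$ for an estimator $b$ such that
\begin{equation}\label{criterion}
\|F(b-\beta_0)\|_n+c_s+\sqrt n\,\|\epsilon\|_*\|b-\beta_0\|_1=o_P(1).
\end{equation}
Then $\hat\alpha$ is oracle-efficient.
\end{theorem}

The proof in Appendix \ref{app:generic} condenses that of \cite{BCH}. The real
work is to verify \eqref{criterion}.

\section{The Four Sparse Estimators and Their First-Order Conditions}

Fix $c>1$ and let $g\sim N(0,I_n)$. Let $\Lambda$ and $\tilde\Lambda$ be the
$(1-1/p)$-quantiles of $n\|g\|_*$ and $n\|g\|_*/\|g\|_n$, respectively. The
estimators and penalty levels below are those of \cite{BCH}. Any minimizer may
be chosen.

\textbf{1. LASSO} \cite{Tibshirani}. Here $\hat\beta$ minimizes
$\|y_2-F\beta\|_n^2+(2c\sigma_v\Lambda/n)\|\beta\|_1$.

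\textbf{2. Square-root LASSO} \cite{BCW1}. Here $\hat\beta$ minimizes
$\|y_2-F\beta\|_n+\tau\|\beta\|_1$, with $\tau=c\tilde\Lambda/n$.

\textbf{3--4. Post-LASSO and Post-square-root LASSO} \cite{BC,BCW2}. For either
$\hat\beta$, let $\hat T$ be its support and $\hat s=|\hat T|$. The refit
$\tilde\beta$ minimizes $\|y_2-F\beta\|_n$ over vectors supported in $\hat T$.

For $\mu>0$, call $\hat\beta$ a \emph{solution at level $\mu$} if its residual
$r=y_2-F\hat\beta$ satisfies
\begin{equation}\label{kkt}
\|r\|_*\leq\mu,\qquad
\ip{F_j}{r}=\mu\sign(\hat\beta_j)\quad\text{for }j\in\hat T.
\end{equation}
These are the first-order conditions of LASSO with $\mu=c\sigma_v\Lambda/n$.
When $r\neq0$ they are also those of $\SQ$, with $\mu=\tau\|r\|_n$.

\section{The IV Estimator with a LASSO-Based First Stage}

\subsection{Conditions on the Design}

Let $T$ be the support of $\beta_0$, and define
\[
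\kappa_C=\min\left\{\frac{\sqrt s\,\|F\delta\|_n}{\|\delta_T\|_1}:\
\delta\neq0,\ \|\delta_{T^c}\|_1\leq C\|\delta_T\|_1\right\}.
\]
Let $\phi_{\min}(m)$ and $\phi_{\max}(m)$ be the extreme values of
$\|F\delta\|_n^2$ over $\|\delta\|_2=1$, $\|\delta\|_0\leq m$.

\textbf{Condition RE.} \textit{For each $C>0$, $\liminf_n\kappa_C>0$.}

\textbf{Condition SE.} \textit{For each $C>0$ there are constants
$\kappa'(C),\kappa''(C)\in(0,\infty)$ such that
$\kappa'(C)\leq\phi_{\min}(Cs)\leq\phi_{\max}(Cs)\leq\kappa''(C)$ for all
large $n$.}

These are the conditions of \cite{BCH}, except that RE there also bounds
$\|F\delta\|_n/\|\delta\|_2$ from below on the cone, which we do not need.

One point about SE needs care. The proof in \cite{BCH} obtains
$\hat s\lesssim_Ps$ from the sparsity theorem of \cite{BC} (Theorem 3 in the
published version). That step needs an integer $m\lesssim s$ that exceeds a
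certain multiple of $s\phi_{\max}(m)$. Condition SE supplies one if it is read
as including
\begin{equation}\label{sublinear}
\kappa''(C)/C\to0\quad\text{as }C\to\infty.
\end{equation}
This holds when $\kappa''$ does not depend on $C$, for example when
$\phi_{\max}(s\log n)$ is bounded. A requirement of the same kind is explicit
in \cite[Theorem 3]{SZ} and \cite[Assumption 2]{MNS}. Proposition \ref{prop}
below shows that it cannot simply be omitted.

\subsection{Results for the Four Estimators}

The first lemma is deterministic, so the level $\mu$ may depend on the data.

\begin{lemma}[Consequences of the First-Order Conditions]\label{det}
Let $0<\eta<1/2$ and $\kappa_{2/\eta}>0$. Let $\hat\beta$ be a solution at a
level $\mu$ with $\|v\|_*\leq(1-2\eta)\mu$, and put
$K=2/\kappa_{2/\eta}+c_s/(\mu\sqrt s)$. Then:
\begin{itemize}
\item[(a)] $\|F(\hat\beta-\beta_0)\|_n\leq K\mu\sqrt s$ and
$\|\hat\beta-\beta_0\|_1\leq K^2\mu s/\eta$;
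\item[(b)] $\hat s<m$ for every positive integer
$m>(K/\eta)^2s\,\phi_{\max}(m)$;
\item[(c)] $\|F(\tilde\beta-\hat\beta)\|_n^2\leq
\mu\|\tilde\beta-\hat\beta\|_1\leq\mu^2\hat s/\phi_{\min}(\hat s)$, where the
last ratio is read as $0$ if $\hat s=0$.
\end{itemize}
\end{lemma}

The second lemma shows that the first applies to both penalized estimators.

\begin{lemma}[Levels of LASSO and $\SQ$]\label{level}
Assume RE and $s\log p=o(n)$. With probability tending to one, each of LASSO
and $\SQ$ is a solution at a level $\mu$ satisfying
$\sqrt c\,\|v\|_*\leq\mu\lesssim\sqrt{\log p/n}$.
\end{lemma}

Together they give Theorem 3 of \cite{BCH}.

\begin{theorem}[Oracle Efficiency for the Four Estimators]\label{main}
In the model of Section 1, assume RE and $s^2\log^2p=o(n)$.
\begin{itemize}
\item[(i)] With a LASSO or $\SQ$ first stage, $\hat\alpha$ is oracle-efficient.
\item[(ii)] With a Post-LASSO or Post-$\SQ$ first stage, $\hat\alpha$ is
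oracle-efficient if SE holds with \eqref{sublinear}. More generally, it is
enough that SE holds and $\hat s\lesssim_Ps$.
\end{itemize}
\end{theorem}

Part (i) assumes less than \cite{BCH}. Part (ii) covers every case in which the
sparsity bound invoked in \cite{BCH} is true. Under SE alone the conclusion of
part (ii) can fail, so the qualification is not an artifact of our proof.

\begin{proposition}[Failure of Refitting under SE Alone]\label{prop}
Fix $c>1$. For each of Post-LASSO and Post-$\SQ$ there is a sequence of models
as in Section 1, satisfying RE in the stronger form of \cite{BCH}, SE, and
$s^2\log^2p=o(n)$, in which $\sqrt n(\hat\alpha-\alpha_0)\to_P\infty$.
\end{proposition}

\appendix

\section{Notation}\label{app:notation}

The symbol $\En$ denotes the average over $i=1,\dots,n$. Dropping the index $i$
turns a variable into a vector in $\RR^n$. For $u,z\in\RR^n$ we set
$\ip uz=\En[u_iz_i]$ and $\|u\|_n^2=\ip uu$. H\"older's inequality reads
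$|\ip{F\delta}{u}|\leq\|\delta\|_1\|u\|_*$. The number of nonzero entries of
$\delta$ is $\|\delta\|_0$, and $\delta_T$ is $\delta$ with its entries outside
$T$ set to zero. We write $x\lesssim y$ for $x=O(y)$, $x\asymp y$ for
$x\lesssim y\lesssim x$, and $x\lesssim_Py$ for $x=O_P(y)$. The phrase ``with
probability tending to one'' is shortened to wp $\to1$.

\section{Proof of Theorem \ref{generic}}\label{app:generic}

Let $h=\hat D-D=F(b-\beta_0)-a$. By \eqref{criterion}, $\|h\|_n=o_P(1)$ and
\[
\sqrt n\,|\ip h\epsilon|\leq
\sqrt n\,\|\epsilon\|_*\|b-\beta_0\|_1+\sqrt n\,|\ip a\epsilon|=o_P(1),
\]
since $\sqrt n\ip a\epsilon\sim N(0,\sigma_\epsilon^2\|a\|_n^2)$. The vectors
$\hat A_i$ and $d_i$ differ from $A_i$ only in the first entry, by $h_i$ and
$v_i$ respectively. Also $\En[A_iv_i]\sim N(0,\sigma_v^2Q_n/n)$ and
$\En\|d_i\|_2^2\lesssim_P1$. By Cauchy--Schwarz, both $\En[\hat A_id_i']$ and
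$\hat Q_n$ therefore equal $Q_n+o_P(1)$. Hence
\[
\sqrt n(\hat\alpha-\alpha_0)
=\En[\hat A_id_i']^{-1}\sqrt n\,\En[\hat A_i\epsilon_i]
=Q_n^{-1}\sqrt n\,\En[A_i\epsilon_i]+o_P(1).
\]
The leading term is exactly $N(0,\sigma_\epsilon^2Q_n^{-1})$, which gives
\eqref{goal}. Finally,
$|\hat\sigma_\epsilon-\|\epsilon\|_n|\leq
(\En\|d_i\|_2^2)^{1/2}\|\hat\alpha-\alpha_0\|_2=o_P(1)$ and
$\|\epsilon\|_n=\sigma_\epsilon+o_P(1)$. So $\hat Q_n$ and
$\hat\sigma_\epsilon^2$ may be substituted in \eqref{goal}. \qed

\section{Proof of Lemma \ref{det}}

Put $\delta=\hat\beta-\beta_0$, so that $r=v+a-F\delta$.

(a) Every vector in $\RR^p$, and in particular $\delta$, satisfies
\begin{equation}\label{slack}
2\|\delta_T\|_1\leq
\frac{2\sqrt s}{\kappa_{2/\eta}}\|F\delta\|_n+\eta\|\delta\|_1:
\end{equation}
the first term suffices on the cone defining $\kappa_{2/\eta}$, and the second
suffices off it. By \eqref{kkt},
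$\ip{F\delta}{r}\geq\mu(\|\hat\beta\|_1-\|\beta_0\|_1)$. Thus
\[
\mu(\|\delta\|_1-2\|\delta_T\|_1)\leq\ip{F\delta}{r}
\leq(1-2\eta)\mu\|\delta\|_1+c_s\|F\delta\|_n-\|F\delta\|_n^2.
\]
Inserting \eqref{slack} gives
$\|F\delta\|_n^2+\eta\mu\|\delta\|_1\leq K\mu\sqrt s\,\|F\delta\|_n$, which
implies both bounds.

(b) If $\hat s\geq m$, let $u$ be the sum of $\sign(\hat\beta_j)F_j$ over any
$m$ indices in $\hat T$. By (a),
$\|r-v\|_n\leq c_s+\|F\delta\|_n\leq2K\mu\sqrt s$. So \eqref{kkt} gives
\[
2\eta\mu m\leq\ip{u}{r-v}\leq\sqrt{m\phi_{\max}(m)}\cdot2K\mu\sqrt s,
\]
that is, $m\leq(K/\eta)^2s\,\phi_{\max}(m)$.

(c) The vector $\Delta=\tilde\beta-\hat\beta$ is supported in $\hat T$, and the
least squares residual $r-F\Delta$ is orthogonal to $F\Delta$. The claim
follows from
\[
\|F\Delta\|_n^2=\ip{F\Delta}{r}\leq\mu\|\Delta\|_1
\leq\mu\sqrt{\hat s/\phi_{\min}(\hat s)}\,\|F\Delta\|_n.
\]
(If $\phi_{\min}(\hat s)=0$, the last bound in (c) is vacuous.) \qed

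\section{Proof of Lemma \ref{level}}

Step 1 (quantiles). Let $Z=\ip{F_j}{g}\sim N(0,1/n)$ and $U=Z/\|g\|_n$. The
variable $U$ is symmetric and independent of $\|g\|_n$, and
$\Ep\|g\|_n^{2k}\geq1$ for integers $k\geq1$. Hence
$\Ep U^{2k}\leq\Ep Z^{2k}$, and $U$ inherits the Chernoff bound
$\mathrm{P}(|Z|>x)\leq2e^{-nx^2/2}$. A union bound over $j$ gives
\begin{equation}\label{union}
\Lambda,\tilde\Lambda\leq\sqrt{2n\log(2p^2)},\qquad
\sqrt n\,\|\epsilon\|_*\lesssim_P\sqrt{\log p}.
\end{equation}
For LASSO the lemma follows, because $\mu=c\sigma_v\Lambda/n\geq c\|v\|_*$ with
probability at least $1-1/p$.

Step 2 ($\SQ$). Condition RE, applied to $\beta_0$ itself, gives
$\|\beta_0\|_1\leq\sqrt s\,\|D-a\|_n/\kappa_1\lesssim\sqrt s$. Therefore
\[
\rho:=c_s+\tau\|\beta_0\|_1\lesssim\sqrt{s\log p/n}\to0.
\]
With probability at least $1-1/p$ we have $\|v\|_*\leq\tau\|v\|_n/c$, and then
\[
\|v\|_n-\rho-\frac\tau c\|\hat\beta\|_1\leq\frac{\ip rv}{\|v\|_n}
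\leq\|r\|_n\leq\|v\|_n+\rho-\tau\|\hat\beta\|_1.
\]
The first inequality expands $r=v+a+F\beta_0-F\hat\beta$. The last compares the
criterion at $\hat\beta$ and at $\beta_0$. The two ends give
$\tau\|\hat\beta\|_1\leq2c\rho/(c-1)$, and hence
\begin{equation}\label{resid}
\big|\|r\|_n-\|v\|_n\big|\leq\rho\,(c+1)/(c-1).
\end{equation}
Since $\|v\|_n=\sigma_v+o_P(1)$, we have
$0<\|v\|_n/\sqrt c\leq\|r\|_n\leq2\sigma_v$ wp $\to1$. The level
$\mu=\tau\|r\|_n$ then satisfies both required bounds. \qed

\section{Proof of Theorem \ref{main}}

By Lemma \ref{level}, Lemma \ref{det} applies wp $\to1$ with
$1-2\eta=c^{-1/2}$. There $\mu\geq|\ip{F_1}{v}|$, and
$\ip{F_1}{v}\sim N(0,\sigma_v^2/n)$. So $1/\mu\lesssim_P\sqrt n$, and
$K\lesssim_P1$ by \eqref{sparse} and RE. For $b=\hat\beta$, Lemma \ref{det}(a)
now gives
\begin{equation}\label{rates}
\|F(b-\beta_0)\|_n\lesssim_P\sqrt{s\log p/n},\qquad
\|b-\beta_0\|_1\lesssim_Ps\sqrt{\log p/n}.
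\end{equation}

Under \eqref{sublinear}, for each $B>0$ there is an integer $C>B\kappa''(C)$.
For large $n$, Lemma \ref{det}(b) gives $\hat s<Cs$ whenever
$(K/\eta)^2\leq B$. Thus $\hat s\lesssim_Ps$. This bound and SE imply
$\hat s/\phi_{\min}(\hat s)\lesssim_Ps$, so Lemma \ref{det}(c) extends
\eqref{rates} to $b=\tilde\beta$.

In all four cases, \eqref{union} and \eqref{rates} show that the left side of
\eqref{criterion} is $O_P(s\log p/\sqrt n)=o_P(1)$. Theorem \ref{generic}
completes the proof. \qed

\section{Proof of Proposition \ref{prop}}

In the design below, shrinkage of the true coefficients lowers the entry
threshold for a large group of irrelevant instruments. Those most correlated
with $v$ are selected, and the refit then absorbs too much noise.

Step 1 (the model). Take $p=n$, no controls, $\sigma_v=1$, and
$\epsilon=v+\xi$ with $\xi\sim N(0,I_n)$ independent of $v$. For large $n$ put
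\[
L=\log n,\qquad k=\lceil\sqrt n/L^{3/2}\rceil,\qquad s=3k,\qquad
m=\sqrt n/L^{3/4}.
\]
Then $s^2\log^2p\asymp n/L=o(n)$. Choose a basis of $\RR^n$, orthonormal for
$\ip\cdot\cdot$, consisting of vectors $e_{lq}$ ($1\leq l\leq k$,
$0\leq q\leq3$) and $e_j$ ($1\leq j\leq n-4k$). For $\theta\in[0,1]$ and
$\omega=\sqrt{1-\theta^2/k}$, define the unit columns
\[
F_{lq}=e_{lq}\quad(q\geq1),\qquad
F_{l0}=\frac12\sum_{q=0}^3e_{lq},\qquad
F_j=\frac\theta k\sum_{l=1}^kF_{l0}+\omega e_j.
\]
The matrix $F$ is invertible. Let $D=s^{-1/2}\sum_l\sum_{q\geq1}F_{lq}$, so
that $a=0$ and $Q_n=1$.

Step 2 (RE and SE). Given $\delta$, let $S=\sum_j\delta_j$ be the sum of its
entries in the last group. Form $\delta^\sharp$ by adding $\theta S/k$ to each
$\delta_{l0}$. Then
$F\delta=\sum_{l,q}\delta^\sharp_{lq}F_{lq}+\omega\sum_j\delta_je_j$. The $k$
blocks are mutually orthogonal copies of one invertible $4\times4$ system, so
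$\|F\delta\|_n\asymp\|\delta^\sharp\|_2$.

Let $\delta^\flat$ be $\delta$ with the entries $\delta_{l0}$ deleted. On the
cone defining $\kappa_C$ we have $|S|\leq C\sqrt s\,\|\delta^\flat\|_2$. If
$\|\delta\|_0\leq Cs$ we have $|S|\leq\sqrt{Cs}\,\|\delta^\flat\|_2$. In either
case, with constants depending only on $C$,
\[
\|\delta-\delta^\sharp\|_2\leq|S|/\sqrt k\lesssim\|\delta^\flat\|_2
\leq\min(\|\delta\|_2,\|\delta^\sharp\|_2).
\]
Hence $\|F\delta\|_n\asymp\|\delta\|_2$ on both sets, uniformly in $\theta$.
This proves SE and both forms of RE.

Step 3 (choice of $\theta$). Let $Z\sim N(0,1)$ and
$\bar\Phi(x)=\mathrm{P}(Z>x)$. Define $t$ by $n\bar\Phi(t)=m$. The usual Mills
ratio bounds give
\begin{equation}\label{mills}
t/\sqrt L\to1,\qquad n\bar\Phi(t\pm1/t)\asymp m,\qquad
n\,\Ep(Z-t+1/t)_+\lesssim m/t.
\end{equation}
Let $\mu_0=c\Lambda/n$ for LASSO and $\mu_0=c\tilde\Lambda/n$ for $\SQ$. The
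statistic defining the quantile is continuous in $(\theta,g)$ for $g\neq0$, and
its law has an interval as its support. So $\mu_0$ is continuous in $\theta$.
A single column already forces $\mu_0\geq1.3\sqrt{L/n}$ for large $n$, because
\[
\mathrm{P}(|Z|>1.4\sqrt L)-\mathrm{P}(\|g\|_n>14/13)=n^{-0.98+o(1)}>1/p.
\]
The function $(1-\theta)\sqrt n\,\mu_0/\omega$ thus exceeds $t$ at $\theta=0$
and vanishes at $\theta=1$. Fix a $\theta$ at which it equals $t$.

The level of LASSO is $\mu=\mu_0$. That of $\SQ$ is
$\mu=\mu_0(1+O_P(n^{-1/4}))$, by \eqref{resid}. In both cases, wp $\to1$,
\begin{equation}\label{threshold}
\big|(1-\theta)\sqrt n\,\mu/\omega-t\big|\leq1/t,\qquad
1.2\sqrt{L/n}\leq\mu\lesssim\sqrt{L/n}.
\end{equation}

Step 4 (the selected set). Let $\zeta_{lq},\zeta_j$ be the coordinates of $v$
in our basis. They are i.i.d.\ $N(0,1/n)$. Let $\pi_j$ be the point of
$[-(1+\theta)\mu/\omega,\,(1-\theta)\mu/\omega]$ nearest to $\zeta_j$, and set
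\[
r=\mu\sum_l(e_{l1}+e_{l2}+e_{l3}-e_{l0})+\sum_j\pi_je_j,\qquad
\beta=F^{-1}(y_2-r).
\]
Comparing coordinates gives $\beta_j=(\zeta_j-\pi_j)/\omega$ and
\[
\beta_{l0}=2(\mu+\zeta_{l0})-\frac\theta k\sum_j\beta_j,\qquad
\beta_{lq}=s^{-1/2}+\zeta_{lq}-\zeta_{l0}-2\mu\quad(q\geq1).
\]
We have $\ip{F_{lq}}{r}=\mu$ for $0\leq q\leq3$. Also
$\ip{F_j}{r}=\theta\mu+\omega\pi_j$ lies in $[-\mu,\mu]$, and equals
$\mu\sign(\beta_j)$ when $\beta_j\neq0$. So $\beta$ satisfies \eqref{kkt}
provided that all $\beta_{lq}$ are positive.

A union bound gives $\max_{l,q}|\zeta_{lq}|\leq1.1\sqrt{L/n}$ wp $\to1$. Since
$sL/n\to0$, this and \eqref{threshold} give $\beta_{lq}>0$ for $q\geq1$. They
also give $2(\mu+\zeta_{l0})\geq0.2\sqrt{L/n}$. On the other hand, by
\eqref{mills}, \eqref{threshold} and Markov's inequality,
\[
\frac1k\sum_j(\beta_j)_+\leq
\frac{1}{k\omega\sqrt n}\sum_j(\sqrt n\,\zeta_j-t+1/t)_+
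\lesssim_P\frac{m}{kt\sqrt n}\lesssim\frac{L^{1/4}}{\sqrt n}.
\]
Hence all $\beta_{l0}$ are positive as well, wp $\to1$. A solution at level
$\mu$ minimizes the strictly convex function
$b\mapsto\|y_2-Fb\|_n^2+2\mu\|b\|_1$, so it is unique. Therefore
$\hat\beta=\beta$ wp $\to1$.

Step 5 (the bias). Let $\Pi$ be the orthogonal projection onto the span of the
selected columns. By Step 4 and \eqref{threshold}, wp $\to1$ this span contains
every $e_{lq}$, and every $e_j$ with $\sqrt n\,\zeta_j>t+1/t$. The number of
such $j$ is binomial with mean of order $m\to\infty$. Consequently, wp $\to1$,
\[
\sqrt n\,\|\Pi v\|_n^2\gtrsim mt^2/\sqrt n\asymp L^{1/4},
\]
and the refitted instrument is $\hat D=\Pi y_2=D+\Pi v$. It follows that
\[
\sqrt n(\hat\alpha-\alpha_0)
=\frac{\sqrt n\,\|\Pi v\|_n^2+\sqrt n\ip Dv+\sqrt n\ip{\hat D}{\xi}}
{\|\Pi y_2\|_n^2}.
\]
The denominator is at most $\|y_2\|_n^2\lesssim_P1$. The last two terms of the
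numerator are $O_P(1)$, because $D$ is fixed and $\hat D$ is independent of
$\xi$. The first term diverges, and so does the ratio. \qed

\begin{thebibliography}{99}

\bibitem{Amemiya} T. Amemiya. The nonlinear two-stage least-squares estimator.
\emph{Journal of Econometrics}, 2:105--110, 1974.

\bibitem{BCCH} A. Belloni, D. Chen, V. Chernozhukov, and C. Hansen. Sparse
models and methods for optimal instruments with an application to eminent
domain. \emph{Econometrica}, 80:2369--2429, 2012.

\bibitem{BC} A. Belloni and V. Chernozhukov. Least squares after model
selection in high-dimensional sparse models. \emph{Bernoulli}, 19:521--547,
2013.

\bibitem{BCH} A. Belloni, V. Chernozhukov, and C. Hansen. LASSO methods for
Gaussian instrumental variables models. arXiv:1012.1297, 2010.

\bibitem{BCW1} A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso:
pivotal recovery of sparse signals via conic programming. \emph{Biometrika},
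98:791--806, 2011.

\bibitem{BCW2} A. Belloni, V. Chernozhukov, and L. Wang. Pivotal estimation via
square-root Lasso in nonparametric regression. \emph{Annals of Statistics},
42:757--788, 2014.

\bibitem{BRT} P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis
of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37:1705--1732,
2009.

\bibitem{Lederer} J. Lederer. Trust, but verify: benefits and pitfalls of
least-squares refitting in high dimensions. arXiv:1306.0113, 2013.

\bibitem{MNS} Y. Ma, M. Navjeevan, and B. Salahub. Choosing the dictionary and
penalty for IV-LASSO. arXiv:2609.07033, 2026.

\bibitem{Newey} W. K. Newey. Efficient instrumental variables estimation of
nonlinear models. \emph{Econometrica}, 58:809--837, 1990.

\bibitem{RWY} G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue
properties for correlated Gaussian designs. \emph{Journal of Machine Learning
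Research}, 11:2241--2259, 2010.

\bibitem{SZ} T. Sun and C.-H. Zhang. Scaled sparse linear regression.
\emph{Biometrika}, 99:879--898, 2012.

\bibitem{Tibshirani} R. Tibshirani. Regression shrinkage and selection via the
lasso. \emph{Journal of the Royal Statistical Society, Series B}, 58:267--288,
1996.

\bibitem{vdG} S. van de Geer. Statistical theory for high-dimensional models.
Lecture notes, arXiv:1409.8557, 2014.

\bibitem{vdGS} S. van de Geer and B. Stucky. $\chi^2$-confidence sets in
high-dimensional regression. arXiv:1502.07131, 2015.

\bibitem{ZH} C.-H. Zhang and J. Huang. The sparsity and bias of the Lasso
selection in high-dimensional linear regression. \emph{Annals of Statistics},
36:1567--1594, 2008.

\end{thebibliography}

\end{document}
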